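# Gaussian Slices, Collapsed Embeddings: Near-Sharp Limits on What Finitely Many SIGReg Directions Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeJEPA guards against collapse by testing one-dimensional projections of its embeddings for Gaussianity, and argues that smoothness lets $O(K)$ directions control a $K$-dimensional law. We study what $M$ directions certify in the ideal case where every tested projection is *exactly* standard normal. First, for every set of directions, some such law is at 1-Wasserstein distance at least $c\sqrt K\,M^{-1/(K-1)}$ from the Gaussian. Well-chosen directions match this up to the square root of a logarithm, with constants independent of $K$. Exponentially many directions remain necessary for Gaussian-smoothed laws. Second, for $M\ge K$ directions with pairwise inner products at most $1/10$ in absolute value, such a law can collapse onto $O((M/K)\log M)$ points, up to mean squared error $K/100$. For polynomially many random directions, $\Omega(M/K)$ points are necessary. Third, once $M\ge6^{K-1}$, the best possible guarantee on the population SIGReg loss is $\exp(-\Theta(KM^{1/(K-1)}))$, without any smoothness assumption. All results concern population laws, not training dynamics.

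## 1 Introduction

A self-supervised encoder needs a reason not to send all inputs to a few points. One principled reason is to prescribe the law of its outputs. Balestriero and LeCun [1] prescribe the isotropic Gaussian on $\mathbb R^K$ and enforce it with SIGReg, which compares $M$ projections of the embeddings with $\mathcal N(0,1)$. The Cramér–Wold theorem justifies this when all directions are used. A training run uses finitely many, which raises the question: *how much of the law do $M$ Gaussian slices determine?*

The answer offered in [1, Section 4.3] is optimistic. Its Theorem 5 assumes that the tested slices are exactly Gaussian and that the density has Sobolev regularity $\alpha$. It bounds the average discrepancy on unseen slices by a multiple of $M^{-2\alpha/(K-1)}$. The authors conclude that smoothness defeats the curse of dimensionality, and that $O(K)$ directions can constrain the whole embedding space.

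We keep the hypothesis of exactly Gaussian slices and ask for the strongest conclusions it supports. Exactness is the main difficulty. A large Gaussian sample has nearly Gaussian projections in every direction, but equality imposes infinitely many linear constraints per slice, and the solution must remain a positive measure.

**Contribution 1: The law suffers the full curse of dimensionality.** Certifying Wasserstein distance $\varepsilon\sqrt K$ takes $\varepsilon^{-(1+o(1))(K-1)}$ directions as $\varepsilon\to0$, uniformly in $K\ge2$ (Theorem 1). Restricting to Gaussian-smoothed laws still leaves a requirement exponential in $K$ (Theorem 2).

**Contribution 2: $M$ slices force only about $M/K$ clusters.** For $M\ge K$ incoherent directions, we construct a law with exactly Gaussian slices that lies near $O((M/K)\log M)$ points. With $M=O(K)$, this is $O(\log K)$ points. For polynomially many random directions, the count is optimal up to the logarithm (Theorem 3).

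**Contribution 3: The loss bound improves to a stretched exponential, and no further.** For $M\ge6^{K-1}$, we identify the optimal exponent for the windowed loss that SIGReg minimizes, up to an absolute constant (Theorem 4). Smoothness is not needed for the upper bound and does not avoid the lower bound.

## 2 Background and Notations

### 2.1 Notations and Definitions

**Laws.** Throughout, $K\ge2$, $\gamma=\mathcal N(0,I_K)$, $G\sim\gamma$ and $\gamma_1=\mathcal N(0,1)$. The characteristic function of a law $P$ is $\varphi_P$. The distance $W_1(P,\gamma)$ is the supremum of $\int f\,d(P-\gamma)$ over 1-Lipschitz $f$. Its natural scale is $\sqrt K$, the size of a typical embedding. Constants $c,C>0$ are absolute unless subscripted, and may change between lines.

**Slices.** A set of slices is a set $\mathbb A=\{a_1,\dots,a_M\}$ of unit vectors. *Random* slices are drawn independently from the uniform law $\omega$ on the sphere. We call $\mathbb A$ *incoherent* if $|a_i\cdot a_j|\le1/10$ for all $i\ne j$. By the spherical cap bound, random slices are incoherent with probability at least $1-M^2e^{-K/200}$.

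**Loss.** We use the Gaussian window of [1, Algorithm 1], normalized to mass one. The population Epps–Pulley discrepancy and SIGReg loss are
$$\mathrm{EP}_a(P)=\int|\varphi_P(ta)-e^{-t^2/2}|^2\,\gamma_1(dt),\qquad \mathcal L(P)=\int \mathrm{EP}_a(P)\,\omega(da).$$

> **Definition 1 (Passing law).** A law $P$ *passes* $\mathbb A$ if $Z\sim P$ satisfies $a_i\cdot Z\sim\mathcal N(0,1)$ for every $i$.

### 2.2 The Need for Exact Counterexamples

A passing law has zero population loss on $\mathbb A$ for every window and quadrature rule. Its batches on any one tested slice are distributed exactly like Gaussian batches. Hence neither a larger batch nor a better univariate test separates it from $\gamma$.

Resampling directions only enlarges $\mathbb A$, since one may take the union of all slices drawn during training. Our examples depend on that set. They limit what the slices can certify, and we do not claim that gradient descent finds them.

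## 3 Transport: Certifying the Gaussian Takes Exponentially Many Slices

### 3.1 Polynomial Kernels Hide Atoms from Every Slice

Blurring a measure on a sphere with a nonnegative *polynomial* kernel preserves positivity and leaves only finitely many constraints per slice. A measure with few atoms can meet those constraints.

> **Lemma 1 (Hidden atoms).** Let $n\ge N\ge4$ be integers and let $a_1,\dots,a_M\in\mathbb S^{N-1}$. There are a random unit vector $U$ and a set $S\subset\mathbb S^{N-1}$ such that each $a_i\cdot U$ has the same law as for a uniform unit vector, and
> $$|S|\le5nM,\qquad \mathbb E\,\mathrm{dist}(U,S)^2\le N^2/n^2 .$$
> (Proof in Appendix A.1.)

### 3.2 The Exponent Is $1/(K-1)$, Uniformly in the Dimension

> **Theorem 1 (Wasserstein rate).**
>
> (a) Every set of $M\ge1$ slices is passed by a law $P$ with $W_1(P,\gamma)\ge c\sqrt K\,M^{-1/(K-1)}$.
>
> (b) Let $0<\varepsilon\le c$. There is a set of at most $\big(C\varepsilon^{-1}\log^{1/2}(1/\varepsilon)\big)^{K-1}$ slices for which every passing law has $W_1(P,\gamma)\le\varepsilon\sqrt K$. With probability at least $1-\varepsilon$, the same conclusion holds for $M\ge\big(C\varepsilon^{-1}\log^{3/2}(1/\varepsilon)\big)^{K-1}$ random slices.
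>
> (Proof in Appendices A.2 and A.3.)

No design of directions avoids part (a), so it also covers low-discrepancy sequences. Part (b) assumes nothing about the density, support or moments of $P$.

### 3.3 Smoothness Does Not Remove the Exponential

> **Theorem 2 (Smooth passing laws).** Let $K\ge4$ and $0<\rho<1$. Every set of $M$ slices is passed by a law $P$ with $|\varphi_P(\xi)|\le e^{-(1-\rho^2)|\xi|^2/2}$ and
> $$W_1(P,\gamma)\ge\tfrac78\rho\sqrt{K-1}-\sqrt{2\log(10KM)} .$$
> (Proof in Appendix A.4.)

Every $H^\alpha$ norm of this density is at most that of $\mathcal N(0,(1-\rho^2)I)$. Yet for fixed $\rho$, it stays at distance of order $\sqrt K$ from $\gamma$ until $\log M$ is of order $K$.

## 4 Collapse: $M$ Slices Are Worth About $M/K$ Points

We say that $P$ *$\varepsilon$-collapses onto* a finite set $S$ if $\mathbb E_P\,\mathrm{dist}(Z,S)^2\le\varepsilon K$. By the volume bound (T6) below, the Gaussian needs $|S|\ge4^K/2$ at $\varepsilon=1/100$. Lemma 1 uses at least of order $KM$ points to get within this scale. Two further tools save almost a factor $K^2$.

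### 4.1 One Cluster Absorbs Order $K$ Constraints

Carathéodory's theorem spends one atom on each constraint. Allowing each atom a small covariance makes its $K$ coordinates usable as well.

> **Lemma 2 (Cubature by narrow Gaussians).** Let $f_1,\dots,f_d$ be bounded Borel functions on $\mathbb R^K$ and let $m\ge1$. There is a mixture $\nu=\frac1m\sum_{j=1}^m\mathcal N(\mu_j,\Sigma_j)$ such that
> $$\int f_i\,d\nu=\int f_i\,d\gamma\quad\text{for all }i,\qquad \sum_{j=1}^m\operatorname{tr}\Sigma_j\le d+2 .$$
> (Proof in Appendix A.5.)

### 4.2 Small Errors Can Be Repaired Exactly

After Gaussian smoothing, $O(\log M)$ constraints per slice make the remaining errors uniformly tiny. The next lemma cancels them with a bounded function, so positivity can be kept.

> **Lemma 3 (Bounded repair).** Let $\mathbb A$ be incoherent and let $L\ge4\log(10M)$ be an integer. Suppose $e_1,\dots,e_M\in L^\infty(\gamma_1)$ are orthogonal to all polynomials of degree at most $L$. Then some $h\in L^\infty(\gamma)$ satisfies
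> $$\mathbb E[h(G)\mid a_i\cdot G]=e_i(a_i\cdot G)\quad\text{for all }i,\qquad\|h\|_\infty\le2M\max_i\|e_i\|_\infty .$$
> (Proof in Appendix A.6.)

### 4.3 The Cluster Count Is Sharp up to a Logarithm

> **Theorem 3 (Collapse under exact slices).**
>
> (a) Let $\mathbb A$ be incoherent, $M\ge K$ and $0<\varepsilon\le1/2$. Some law passes $\mathbb A$ and $\varepsilon$-collapses onto at most $C\varepsilon^{-2}(M/K)\log(M/\varepsilon)$ points.
>
> (b) Let $b\ge1$ be an integer, and take $K\le M\le K^b$ random slices. With probability at least $0.99$, no passing law $\frac1{100}$-collapses onto fewer than $c_bM/K$ points.
>
> (Proof in Appendices A.7 and A.8.)

For fixed $b$ and large $K$, both parts apply to random slices with probability at least $0.98$. The least number of clusters at $\varepsilon=1/100$ then lies between $c_bM/K$ and $C(M/K)\log M$.

## 5 Loss: The Optimal Rate Is a Stretched Exponential

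### 5.1 Exact Slices Supply Their Own Regularity

We now return to the discrepancy on unseen slices. Generic exact slices fix many moments of $P$, and moments control its characteristic function near the origin.

> **Theorem 4 (Optimal loss bound).** Let $M\ge6^{K-1}$ and $D=KM^{1/(K-1)}$.
>
> (a) For random slices, almost surely every passing law satisfies $\sup_{|a|=1}\mathrm{EP}_a(P)\le Ce^{-cD}$.
>
> (b) Every set of $M$ slices is passed by a law with $|\varphi_P(\xi)|\le2e^{-|\xi|^2/8}$ and $\mathcal L(P)\ge e^{-CD}$.
>
> (Proof in Appendix A.9.)

Theorem 5 of [1] is stated for the integral without a window. Part (b) also bounds that integral from below, while part (a) concerns the windowed loss only. Comparing with Theorem 1(a), the loss can be exponentially small in $D$ while $W_1/\sqrt K$ is still of order $K/D$.

### 5.2 Relation to Prior Work

It is classical that finitely many projections do not determine a law. Polynomials vanishing on the directions are the standard obstruction [2, 3], and Theorem 4(b) quantifies that idea. Khalfin and Klebanov [4] estimate distances between measures with finitely many common marginals. In fixed dimension and on a ball, the exponent $1/(K-1)$ is familiar from Maiorov's theorem on ridge approximation [5], and we do not claim it as new. The preprint [6] studies stability for laws on a fixed ball under restricted sets of directions. Theorem 1 contributes the dependence on $K$, with absolute constants, for a positive measure of unrestricted support whose slices equal those of the Gaussian. Its upper bound uses truncation and Fourier smoothing, as in the all-directions inequalities of Bobkov and Götze [7].

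Diaconis and Freedman [8] showed that most projections of many high-dimensional point clouds are *approximately* Gaussian. Das and Chaudhari [9] show that SIGReg accepts rank-deficient batches because of sampling noise, an effect that larger batches remove. Our examples persist at every batch size. KerJEPA [10] integrates the directions out analytically, and our finite-$M$ bounds do not apply to that variant.

The kernel in Lemma 1 follows Newman and Shapiro [11]. The comparison of a projected sphere with the Gaussian in Appendix A.2 follows [12]. Lemma 2 is a deterministic version of an idea from Eldan's stochastic localization, as used by Klartag [13]: shrink a Gaussian only along directions that the constraints do not detect. We know of no earlier result like Theorem 3.

## 6 Conclusion

Even perfect agreement on finitely many slices is a weak certificate for an embedding law. Exponentially many slices are needed to certify Gaussianity in Wasserstein distance, and polynomially many random ones force only about $M/K$ clusters. Three gaps remain: the factor $\log^{1/2}(1/\varepsilon)$ in Theorem 1, the factor $\log M$ in Theorem 3, and the incoherence assumption in Theorem 3(a).

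## Appendix A: Proofs

We use the following standard results.

- **(T1) Carathéodory–Tchakaloff.** The integrals of $d$ continuous functions against a probability measure on a compact set are matched by a probability measure on that set with at most $d+1$ atoms.
- **(T2) Nelson's hypercontractivity.** In Gaussian space, $\|p\|_2\le3^L\|p\|_1$ for polynomials of degree at most $L$. Also $\|F_{\le k}\|_2\le2^{k/2}\|F\|_{3/2}$, where subscripts select Hermite degrees.
- **(T3) Matrix Chernoff bound (Tropp).** If $v_i\in\mathbb R^d$ are i.i.d. with $\mathbb Ev_iv_i^\top=I$ and $|v_i|^2\le d$, then $\frac1M\sum_{i\le M}v_iv_i^\top\succeq I/2$ except with probability $de^{-M/(8d)}$.
- **(T4) Ledoux–Talagrand contraction.** For independent random signs $\epsilon_i$, a set $T\subset\mathbb R^M$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$, we have $\mathbb E\sup_{t\in T}|\sum\epsilon_i\psi(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum\epsilon_it_i|$.
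- **(T5) Banach's theorem.** A real homogeneous polynomial on $\mathbb R^K$ and its symmetric multilinear form have the same norm. Hence $|q(x+iy)|\le(|x|+|y|)^\ell$ if $q$ has degree $\ell$ and $|q|\le1$ on the sphere.
- **(T6) Volume.** A ball of radius $r$ has volume at most $(2\pi er^2/K)^{K/2}$, and so has $\gamma$-measure at most $(er^2/K)^{K/2}$.

Let $N_k=\binom{K+k-1}{K-1}$ be the dimension of the homogeneous polynomials of degree $k$. It satisfies
$$\Big(1+\frac k{K-1}\Big)^{K-1}\le N_k\le e^{K-1}\Big(1+\frac k{K-1}\Big)^{K-1}.\tag{1}$$
In a rotation-invariant $d$-dimensional subspace of $L^2(\omega)$, the squares of an orthonormal basis sum to $d$ at every point. Its elements therefore satisfy $\|p\|_\infty^2\le d\|p\|_2^2$.

We also use one observation twice.

**Moment matching.** *Let $k\ge1$. If no nonzero homogeneous polynomial of degree at most $k$ vanishes on $\mathbb A$, then every passing law has the same moments as $\gamma$ through degree $k$.*

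Indeed, $\mathbb A$ spans $\mathbb R^K$, so all moments of $Z$ are finite. For $j\le k$, the homogeneous polynomial $\xi\mapsto\mathbb E(\xi\cdot Z)^j-\mathbb E(\xi\cdot G)^j$ vanishes on $\mathbb A$, hence identically.

### A.1 Proof of Lemma 1

Let $\mu$ be the law of one coordinate of a uniform point on $\mathbb S^{N-1}$, and put $\lambda=(N-2)/2\ge1$. The orthonormal polynomials of $\mu$ are the Gegenbauer polynomials, which satisfy
$$tp_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad 4b_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}.$$
Thus $2b_j\ge1-\lambda^2/n^2$ for $j\ge n$.

Set $q=\sum_{j=0}^ns_jp_{n+j}$ with $s_j=\sin(\pi j/n)$, and $\kappa=q^2/\int q^2d\mu$. Since $\sum s_js_{j+1}=\cos(\pi/n)\sum s_j^2$,
$$\int t\,\kappa(t)\,d\mu\ge\Big(1-\frac{\lambda^2}{n^2}\Big)\cos\frac\pi n\ge1-\frac{\lambda^2+\pi^2/2}{n^2}.$$

By (T1), there is a law $\nu$ on a set $S$ of at most $4nM+1$ unit vectors that matches $\omega$ on the functions $(a_i\cdot y)^k$, for $i\le M$ and $1\le k\le4n$. Draw $Y\sim\nu$, and then draw $U$ with density $x\mapsto\kappa(x\cdot Y)$ relative to $\omega$. Then
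$$\mathbb E|U-Y|^2=2-2\,\mathbb E\,U\cdot Y\le(2\lambda^2+\pi^2)/n^2\le N^2/n^2.$$

For bounded Borel $g$, put $H(y)=\int g(a_i\cdot x)\kappa(x\cdot y)\,\omega(dx)$. This is a polynomial of degree at most $4n$ on the sphere, and it is invariant under rotations fixing $a_i$. It is therefore a polynomial of degree at most $4n$ in $a_i\cdot y$. Consequently
$$\mathbb Eg(a_i\cdot U)=\int H\,d\nu=\int H\,d\omega=\int g(a_i\cdot x)\,\omega(dx).\qquad\blacksquare$$

### A.2 Proof of Theorem 1(a)

Put $N=3K$. Let $\Pi:\mathbb S^{N-1}\to\mathbb R^K$ keep the first $K$ coordinates and multiply them by $\sqrt N$. The image $Q$ of the uniform law under $\Pi$ satisfies
$$\frac{dQ}{d\gamma}(z)=\frac{\Gamma(3K/2)}{\Gamma(K)(3K/2)^{K/2}}\cdot\Big(1-\frac{|z|^2}{3K}\Big)_+^{K-1}e^{|z|^2/2}.$$
By Stirling's formula, whose correction term is decreasing, the first factor is at most $(3/2)^{K-1/2}e^{-K/2}$. The second is maximal at $|z|^2=K+2$, where it is at most $(2/3)^{K-1}e^{K/2+1}$. The product is below $4$, so $Q\le4\gamma$.

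Let $\theta=M^{-1/(K-1)}$ and $n=\lceil C_0K/\theta\rceil$, with $C_0=10^6$. Apply Lemma 1 to the vectors $(a_i,0)\in\mathbb R^N$, and let $Q'$ be the law of $\Pi U$. The laws $Q$ and $Q'$ have the same projection on each $a_i$. Hence
$$P=\gamma+\tfrac14(Q'-Q)$$
is a probability measure that passes $\mathbb A$.

Test it against the 1-Lipschitz function $f=\mathrm{dist}(\cdot,\Pi S)$. On one side,
$$\int f\,dQ'\le N^{3/2}/n\le6\sqrt K\theta/C_0.$$
On the other side, take $r=\sqrt{K/e}\,(40nM)^{-1/K}$. By (T6) and $Q\le4\gamma$, the balls of radius $r$ around $\Pi S$ have total $Q$-measure at most $1/2$. Since $nM\le2C_0K\theta^{-K}$, $K^{1/K}\le2$ and $K\ge2$,
$$\int f\,dQ\ge\frac r2\ge\frac{\sqrt K\theta}{4\sqrt{80eC_0}}\ge\frac{\sqrt K\theta}{60\sqrt{C_0}}.$$
Therefore $W_1(P,\gamma)\ge\frac14\int f\,d(Q-Q')\ge2\cdot10^{-6}\sqrt K\theta$. $\blacksquare$

### A.3 Proof of Theorem 1(b)

Let $\tau$ be smaller than a suitable absolute constant, and set
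$$j=\lceil9K\log(1/\tau)\rceil,\quad R=\sqrt{e(K+2j)},\quad\Lambda=\sqrt K/\tau,\quad k=\lceil e^2\Lambda R\rceil .$$
Then $2j\le k\le CK\tau^{-1}\log^{1/2}(1/\tau)$. By (1), the polynomials of degree at most $k$ on the sphere form a space of dimension
$$d\le2N_k\le\big(C\tau^{-1}\log^{1/2}(1/\tau)\big)^{K-1}\le\tau^{-2K}.$$

**Step 1: Choice of slices.** We need every $p$ in this space to satisfy
$$\sup_{|a|=1}|p(a)|\le d\max_{a\in\mathbb A}|p(a)|.\tag{2}$$
Choose $d$ points that maximize the absolute value of the interpolation determinant. Their Lagrange functions are bounded by $1$, which gives (2).

For $M\ge8d\log(d/\varepsilon)$ random slices, apply (T3) to the vector of orthonormal basis functions. With probability at least $1-\varepsilon$, it gives $\|p\|_\infty^2\le d\|p\|_2^2\le2d\max_{\mathbb A}|p|^2$ for all $p$, so (2) holds again. Inequality (2) extends to complex $p$ by taking real parts after a change of phase.

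**Step 2: Characteristic functions.** Let $P$ pass $\mathbb A$. By (2) and moment matching, $\mathbb E|Z|^2=K$ and $\mathbb E|Z|^{2j}\le(K+2j)^j$. So $\Pr(|Z|>R)\le e^{-j}\le\tau^{9K}$.

Fix $0\le t\le\Lambda$. On $\{|Z|\le R\}$, replace $e^{ita\cdot Z}$ by its Taylor polynomial of degree $k-1$. The error is at most $(e\Lambda R/k)^k\le e^{-k}\le\tau^{9K}$. Thus $a\mapsto\varphi_P(ta)-e^{-t^2/2}$ is uniformly within $2\tau^{9K}$ of a polynomial of degree at most $k$. This function vanishes on $\mathbb A$, so (2) gives
$$\sup_{|\xi|\le\Lambda}|\varphi_P(\xi)-\varphi_\gamma(\xi)|\le2(d+1)\tau^{9K}\le\tau^{6K}.$$

**Step 3: Smoothing.** Let $V$ be independent of $Z$ and $G$, with i.i.d. coordinates of density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb E|V|^2\le CK$, and $\varphi_V$ is supported in $[-1,1]^K$.

By Fourier inversion, the densities $p_1,p_2$ of $Z+\tau V$ and $G+\tau V$ differ by at most $(\pi\tau)^{-K}\tau^{6K}\le\tau^{5K}$ everywhere. The ball of radius $\Lambda$ has volume at most $\tau^{-2K}$ by (T6). Splitting the integral at $|z|=\Lambda$,
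$$W_1(P,\gamma)\le2\tau\,\mathbb E|V|+\int|z|\,|p_1-p_2|\,dz\le C\tau\sqrt K+\Lambda\tau^{3K}+\frac{CK}\Lambda\le C\tau\sqrt K.$$
Take $\tau=c\varepsilon$. The count for random slices follows from $\log(d/\varepsilon)\le CK\log(1/\varepsilon)$ and $K\le2^{K-1}$. $\blacksquare$

### A.4 Proof of Theorem 2

Apply Lemma 1 with $N=K$ and $n=2K$. Then $|S|\le10KM$, and the function $f(z)=\max_{s\in S}s\cdot z$ satisfies $\mathbb Ef(U)\ge7/8$.

Let $R$ have the law of $|G|$, with $R,U,G$ independent. Each $a_i\cdot RU$ is standard normal. Hence $Z=\rho RU+\sqrt{1-\rho^2}\,G$ passes $\mathbb A$, and its characteristic function obeys the stated bound.

The function $f$ is convex, positively homogeneous and 1-Lipschitz. Jensen's inequality and $\mathbb ER\ge\sqrt{K-1}$ give $\mathbb Ef(Z)\ge\frac78\rho\sqrt{K-1}$. The Gaussian maximal inequality gives $\mathbb Ef(G)\le\sqrt{2\log|S|}$. Subtracting proves the claim. $\blacksquare$

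### A.5 Proof of Lemma 2

Put $n=mK$ and write $x=(x_1,\dots,x_m)\in\mathbb R^n$. Define $F_0(x)=|x|^2$ and $F_i(x)=\frac1m\sum_jf_i(x_j)$. Let $u(\mu,\Sigma)\in\mathbb R^{d+1}$ list their expectations under $\mathcal N(\mu,\Sigma)$. The map $u$ is smooth for $\Sigma\succ0$.

For $T\ge1$, minimize
$$\operatorname{tr}\Sigma+T\,|u(\mu,\Sigma)-u(0,I)|^2\quad\text{over }\mu\in\mathbb R^n,\ \ I/n\preceq\Sigma\preceq I .$$
The value at $(0,I)$ is $n$. Since $u_0=|\mu|^2+\operatorname{tr}\Sigma$, minimizers exist and stay bounded as $T\to\infty$.

At a minimizer, let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $1/n$. Suppose $\dim E>d+1$. Then some unit vector $v\in E$ has $\partial_vu=0$, where the derivative is taken in $\mu$. The pair $(\mu+\tau v,\Sigma-\tau^2vv^\top)$ is feasible for small $\tau$. By the heat equation,
$$u(\mu+\tau v,\Sigma-\tau^2vv^\top)=u+\tau\partial_vu+\tfrac{\tau^2}2\partial_v^2u-\tfrac{\tau^2}2\partial_v^2u+O(\tau^3)=u+O(\tau^3).$$
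The objective therefore changes by $-\tau^2+O(\tau^3)$, contradicting minimality. So $\dim E\le d+1$, and $\operatorname{tr}\Sigma\le d+2$.

Finally, $|u-u(0,I)|^2\le n/T$ at a minimizer. A limit point as $T\to\infty$ thus matches all expectations exactly. Let $\mathcal N(\mu_j,\Sigma_j)$ be its marginal on the block $x_j$. $\blacksquare$

### A.6 Proof of Lemma 3

For $f_1,\dots,f_M\in L^1(\gamma_1)$, put $F(z)=\sum_if_i(a_i\cdot z)$. Let $\Delta$ be the largest $L^1$ distance from an $f_i$ to the polynomials of degree at most $L$. We will show that
$$\Delta\le2\|F\|_1.\tag{3}$$
Given (3), the functional $F\mapsto\sum_i\int e_if_i\,d\gamma_1$ is well defined on these sums, with norm at most $2M\max_i\|e_i\|_\infty$. A Hahn–Banach extension to $L^1(\gamma)$ is the required $h$.

To prove (3), write $f_i=p_i+r_i$ with $p_i$ a best approximating polynomial, and choose $j$ with $\|r_j\|_1=\Delta$. By duality, there is a function $g$ with $|g|\le1$, orthogonal to polynomials of degree at most $L$, such that $\int gr_j\,d\gamma_1=\Delta$.

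Write $X_i=a_i\cdot G$ and $p=\sum_ip_i(X_i)$. By (T2), $\|p\|_2\le3^L(\|F\|_1+M\Delta)$. Set
$$R^2=8L,\quad\beta=Me^{-0.4R^2},\quad\Omega=\{|X_i|\le\max(R,|X_j|)\text{ for all }i\},\quad H=g(X_j)\mathbf 1_\Omega .$$
Given $X_i=y$, each other $X_{i'}$ is normal with mean at most $|y|/10$ in absolute value and variance at most $1$. Hence
$$\Pr\big(|X_{i'}|\ge\max(R,|y|)\ \big|\ X_i=y\big)\le e^{-0.4R^2}.\tag{4}$$
We now pair $H$ with the three parts of $F$.

**The term $r_j$.** By (4), $\Pr(\Omega^c\mid X_j)\le\beta$. So $\mathbb E[Hr_j(X_j)]\ge(1-\beta)\Delta$.

**The polynomial.** The conditional expectation $\mathbb E[p\mid X_j]$ is a polynomial of degree at most $L$, so $\mathbb E[g(X_j)p]=0$. Therefore
$$|\mathbb E[Hp]|\le\sqrt\beta\,\|p\|_2\le\sqrt Me^{-L/2}(\|F\|_1+M\Delta).$$

**The terms $r_i$ with $i\ne j$.** Condition on $X_i=y$. If $|y|>R$, then $\Omega$ forces $|X_j|\ge|y|$, which has conditional probability at most $\beta$ by (4). If $|y|\le R$, then (4) gives $\Pr(\Omega^c\mid X_i=y)\le\beta$. In this second case, expand $g=\sum_{k>L}g_kh_k$ in orthonormal Hermite polynomials. Cauchy–Schwarz and Mehler's formula give
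$$\big|\mathbb E[g(X_j)\mid X_i=y]\big|=\Big|\sum_{k>L}(a_i\cdot a_j)^kg_kh_k(y)\Big|\le0.3^L\Big(\sum_k9^{-k}h_k(y)^2\Big)^{1/2}\le2\cdot0.3^Le^{y^2/20}\le2e^{-L/2}.$$
Together, the two cases show $|\mathbb E[Hr_i(X_i)]|\le(\beta+2e^{-L/2})\Delta$.

Now $|H|\le1$ and $e^{-L/2}\le1/(100M^2)$. Summing the estimates gives $\|F\|_1\ge\mathbb E[HF]\ge0.9\Delta-0.01\|F\|_1$, which proves (3). $\blacksquare$

### A.7 Proof of Theorem 3(a)

Set $\sigma^2=\varepsilon/4$, $\rho=\sqrt{1-\sigma^2}$, $\eta=\varepsilon/8$ and $R^2=2\log(48M/\varepsilon^2)$. Define
$$B=\{y:\max_i|a_i\cdot y|\le R\}.$$
Then $\gamma(B^c)\le\varepsilon^2/48$, so Cauchy–Schwarz gives $\int_{B^c}|y|^2d\gamma\le\varepsilon K/4$.

**Step 1: Match finitely many constraints.** Let $L=\lceil C_1\varepsilon^{-1}\log(M/\varepsilon)\rceil$, with $C_1$ a large absolute constant. Apply Lemma 2 to the $d=M(L+1)$ functions $\mathbf 1_B(y)(a_i\cdot y)^k$, $0\le k\le L$, with $m=\lceil4(d+2)/(\varepsilon K)\rceil$. Call the resulting mixture $\nu$.

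The constraint with $k=0$ makes $\mathbf 1_B\nu+\mathbf 1_{B^c}\gamma$ a probability measure. Draw $Y$ from it, independently of $G$, and let $P_1$ be the law of $\rho Y+\sigma G$.

**Step 2: Bound the remaining errors.** The $i$-th projection of $P_1$ has density $1+e_i$ relative to $\gamma_1$, where
$$e_i(x)=\int_B\mathcal K(x,a_i\cdot y)\,d(\nu-\gamma)(y),\qquad\mathcal K(x,s)=\frac1\sigma\exp\Big(\frac{s^2}2-\frac{(s-\rho x)^2}{2\sigma^2}\Big).$$
The first $L$ moments of $a_i\cdot Y$ are Gaussian, and so are those of this projection. Hence $e_i$ is orthogonal to polynomials of degree at most $L$.

For real $x$ and complex $s$ with $|s|\le2R$, we have $|\mathcal K(x,s)|\le\sigma^{-1}e^{4R^2/\sigma^2}$. By Cauchy's estimates, the degree-$L$ Taylor polynomial in $s$ approximates $\mathcal K$ on $[-R,R]$ to within $2^{-L}$ times this bound. That polynomial contributes nothing to $e_i$. For large $C_1$, it follows that
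$$\|e_i\|_\infty\le2^{1-L}\sigma^{-1}e^{4R^2/\sigma^2}\le\frac\eta{2M},\qquad L\ge4\log(10M).$$

**Step 3: Repair.** Lemma 3 supplies $h$ with $\|h\|_\infty\le\eta$. The measure
$$P=\frac{P_1+(\eta-h)\gamma}{1+\eta}$$
is nonnegative. Its $i$-th projection has density $(1+e_i+\eta-e_i)/(1+\eta)=1$ relative to $\gamma_1$. So $P$ is a probability measure that passes $\mathbb A$.

Take $S=\{0,\rho\mu_1,\dots,\rho\mu_m\}$. Assign mass coming from the $j$-th component of $\nu$ to $\rho\mu_j$, and all other mass to $0$. Then
$$\mathbb E_P\,\mathrm{dist}(Z,S)^2\le\frac{d+2}m+\sigma^2K+\int_{B^c}|y|^2d\gamma+2\eta K\le\varepsilon K .$$
Since $M\ge K$, we have $|S|\le C\varepsilon^{-2}(M/K)\log(M/\varepsilon)$. $\blacksquare$

### A.8 Proof of Theorem 3(b)

Put $\delta=\sqrt{K/M}$, so that $K^{-b}\le\delta^2\le\delta$. We may assume $\delta$ is below any given constant depending on $b$, since otherwise $|S|\ge1$ proves the claim.

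Write $a_i=x_i/|x_i|$ with $x_i\sim\gamma$ independent, and put $u=Z/\sqrt K$. Define
$$F_s(x)=\mathbb Ee^{isx\cdot u}-e^{-s^2|x|^2/(2K)}.$$
If $P$ passes $\mathbb A$, then $F_s(x_i)=0$ for all $s$ and $i$. All norms below are in $L^p(\gamma)$.

**Step 1: A uniform $L^1$ bound.** By the standard bounds on Gaussian singular values, $I/2\preceq\frac1M\sum x_ix_i^\top\preceq2I$ with probability at least $0.995$. A passing law satisfies $\sum_i\mathbb E(x_i\cdot Z)^2=\sum_i|x_i|^2$. On this event it therefore belongs to the class $\mathcal P=\{P:\mathbb E|u|^2\le4\}$, which also contains $\gamma$.

For $s>0$, let $X(u)=\frac1M\sum\epsilon_i(\cos(sx_i\cdot u)-1)$. Symmetrization and (T4) give
$$\mathbb E\sup_{P\in\mathcal P}\Big(\|\mathrm{Re}\,F_s\|_1-\frac1M\sum_i|\mathrm{Re}\,F_s(x_i)|\Big)\le C\,\mathbb E\sup_{P\in\mathcal P}|\mathbb E_PX(u)| .$$
A second use of (T4) gives $\mathbb E\sup_{|u|\le r}|X(u)|\le2sr\delta$. Every $P\in\mathcal P$ has $\Pr(|u|>2^{j-1})\le16\cdot4^{-j}$. Splitting into dyadic shells bounds the right side by
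$$C\sum_{j\ge0}4^{-j}\,2^js\delta\le Cs\delta.$$
The imaginary part is handled in the same way, with the sine. By Markov's inequality, with probability at least $0.99$, every passing law satisfies
$$\|F_s\|_1\le C_b\delta\qquad\text{for }s^2\in\{1,\dots,2b\}.\tag{5}$$
We work on this event from now on.

**Step 2: The radius concentrates.** Integrating $F_s$ against $\gamma$ shows that $\mathbb Ee^{-s^2|u|^2/2}$ is within $C_b\delta$ of its value for $Z=G$. Expanding binomially,
$$\mathbb E\big(1-e^{(1-|u|^2)/2}\big)^{2b}\le C_b\delta+C_b\,\mathbb E\big(|G|^2/K-1\big)^{2b}\le C_b\delta .$$
Thus $|u|^2\in[1/2,2]$ except with probability $C_b\delta$. Let $\mu$ be the law of $u$ restricted to this shell, without renormalizing. Define
$$\Phi(x)=\int e^{ix\cdot u}\,d\mu(u),\qquad\Psi(x)=e^{-|x|^2/(2K)},\qquad F=\Phi-\Psi.$$
By (5), $\|F\|_1\le C_b\delta$.

**Step 3: Positivity upgrades $L^1$ to $L^2$.** The Hermite components of $\Phi$ satisfy
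$$\|\Phi_j\|_2^2=\frac1{j!}\iint(u\cdot u')^je^{-(|u|^2+|u'|^2)/2}\,d\mu(u)\,d\mu(u').$$
Put $k=2b$ and $J=\iint(u\cdot u')^k\,d\mu\,d\mu$. We have $\sum_{j\ge k}|y|^j/j!\le|y|^ke^{|y|}/k!$ and $|u\cdot u'|\le(|u|^2+|u'|^2)/2$. Since $k$ is even and $|u|^2\le2$ on the shell,
$$\|\Phi_{\ge k}\|_2^2\le J/k!\le e^2\|\Phi_k\|_2^2 .\tag{6}$$
The first inequality applies equally to the law of $G/\sqrt K$, and gives $\|\Psi_{\ge k}\|_2^2\le C_bK^{-b}\le C_b\delta^2$. Hence $\|F_{>k}\|_2\le e\|F_k\|_2+C_b\delta$. By (T2) and Hölder's inequality,
$$\|F\|_2\le C_b\|F\|_{3/2}+C_b\delta\le C_b\delta^{1/3}\|F\|_2^{2/3}+C_b\delta .$$
This forces $\|F\|_2\le C_b\delta$. So $\|\Phi_k\|_2\le C_b\delta$, and (6) gives $J\le C_b\delta^2$.

**Step 4: Few clusters make $J$ large.** Suppose $P$ $\frac1{100}$-collapses onto $S$. By Markov's inequality and Step 2, with probability at least $1/2$ we have both $\mathrm{dist}(Z,S)^2\le K/25$ and $|u|^2\in[1/2,2]$.

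By Cauchy–Schwarz, two independent copies both satisfy this and share a nearest point of $S$ with probability at least $1/(4|S|)$. On that event $|u-u'|^2\le4/25$, so $u\cdot u'\ge0.4$. Thus $J\ge0.4^k/(4|S|)$. Comparing with Step 3 gives $|S|\ge c_bM/K$. $\blacksquare$

### A.9 Proof of Theorem 4

Let $\ell$ be the least integer with $N_\ell>M$. By (1) and $M\ge6^{K-1}$, we have $\ell\ge K-1$ and $cD\le\ell\le CD$.

**Part (a).** A nonzero homogeneous polynomial vanishes on an $\omega$-null set. Each random slice therefore almost surely lowers the dimension of the space of degree-$j$ polynomials vanishing on the previous slices, until that space is zero. So the hypothesis of moment matching holds through degree $\ell-1$.

Let $k$ be the largest even integer below $\ell$. The claim is trivial if $k=0$. Otherwise Taylor's theorem gives, for every unit vector $a$,
$$|\varphi_P(ta)-e^{-t^2/2}|\le2|t|^k\frac{(k-1)!!}{k!}\le2\Big(\frac{et^2}k\Big)^{k/2}.$$
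This is at most $2e^{-k/2}$ when $t^2\le k/e^2$. The remaining values of $t$ have $\gamma_1$-measure at most $e^{-k/15}$. Hence $\mathrm{EP}_a(P)\le8e^{-k/15}\le Ce^{-cD}$.

**Part (b).** Since $N_\ell>M$, some real homogeneous polynomial $q$ of degree $\ell$ vanishes on $\mathbb A$ and has supremum norm $1$ on the sphere. Let $g$ be the density of $\mathcal N(0,I/2)$. The Gaussian integral formula for Hermite polynomials gives
$$q(-\partial)g(z)=g(z)\,\mathbb E\,q(2z+i\sqrt2G).$$
We identify $\gamma$ with its density. By (T5) and $K\le\ell+1$,
$$\frac{|q(-\partial)g(z)|}{\gamma(z)}\le2^{K/2}e^{-|z|^2/2}\,\mathbb E\big(2|z|+\sqrt2|G|\big)^\ell\le(C_2\ell)^{\ell/2}$$
for an absolute constant $C_2\ge2$.

Put $\eta=(C_2\ell)^{-\ell/2}$. Then $\gamma+\eta\,q(-\partial)g$ is the density of a law $P$, with
$$\varphi_P(\xi)=e^{-|\xi|^2/2}+\eta\,q(i\xi)\,e^{-|\xi|^2/4}.$$
This law passes $\mathbb A$. The inequality $r^\ell e^{-r^2/8}\le(4\ell/e)^{\ell/2}$ gives $|\varphi_P(\xi)|\le2e^{-|\xi|^2/8}$.

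Finally, $\int q^2d\omega\ge1/N_\ell\ge4^{-\ell}$ and $(2\ell-1)!!\ge(\ell/e)^\ell$. Therefore
$$\mathcal L(P)=\eta^2\,2^{-\ell-1/2}\,(2\ell-1)!!\int q^2d\omega\ge e^{-C\ell}\ge e^{-CD}.\qquad\blacksquare$$
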